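# The Approximation Threshold of Locally Dependent Submodular $b$-Matching with Large Capacities Is $2/\mathrm e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well submodular $b$-matching can be approximated when the objective is locally dependent, the degrees are bounded, and the capacities are large. The threshold is $2/\mathrm e\approx0.736$ in general graphs and $1-1/(2\mathrm e)\approx0.816$ in bipartite graphs. Both exceed the ratio $1-1/\mathrm e\approx 0.632$ that is optimal without local dependence. Our algorithm comes within $O(b_{\min}^{-1/2})$ of these values, where $b_{\min}$ is the smallest capacity, and exceeding either value by a constant is NP-hard. When the objective is a sum of functions at the vertices, the algorithm runs in a number of parallel rounds independent of the size of the graph.

## 1 Introduction

We give an approximation algorithm, and a hardness result that matches it, for submodular $b$-matching with a locally dependent objective.

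A $b$-matching is a set of edges that meets each vertex $v$ at most $b(v)$ times. Ferdous, Pothen, Khan, Panyala and Halappanavar [10] developed a parallel $1/3$-approximation algorithm for maximizing a monotone submodular function over such sets. To bound its running time, they assumed that only adjacent edges influence the marginal gain of an edge. We ask what this assumption is worth for the *quality* of approximation.

The hardness bound quoted in [10] is $1-1/\mathrm e$, inherited from maximum coverage. It survives the assumption because a whole coverage instance can be placed at one vertex of huge degree, but such an instance has nothing to do with matching. Suppose that every vertex can solve its own problem, as it can when degrees are bounded. The remaining difficulty is that the two endpoints of each edge must agree on whether to use it. We determine what this agreement costs when capacities are large.

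Our results are as follows.

- We decompose every locally dependent monotone submodular function into monotone submodular functions on stars and two kinds of functions on triangles (Proposition 2.1).
- We give an algorithm with ratio $2/\mathrm e-O(b_{\min}^{-1/2})$, and $1-1/(2\mathrm e)-O(b_{\min}^{-1/2})$ in bipartite graphs (Theorem 4.1, Corollary 4.1). It takes polynomial time when the maximum degree $\Delta$ is $O(\log n)$. For sums of vertex functions, $O(\Delta^2/\epsilon^2)$ parallel rounds of local optimization suffice, at a further loss of $\epsilon$ (Theorem 4.2).
- We prove that improving either constant is NP-hard, even on regular graphs of constant degree in which all vertices have the same, arbitrarily large, capacity (Theorem 5.1, Corollary 5.1).

The bounds meet only as $b_{\min}$ grows. We do not determine the threshold for small capacities.

## 2 Background

### 2.1 Submodular $b$-Matching and Local Dependence

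Let $G=(V,E)$ be a simple graph with $n$ vertices and maximum degree $\Delta$. The *star* $\delta(v)$ is the set of edges at $v$, and the capacities are integers with $1\le b(v)\le|\delta(v)|$. A vertex with $b(v)=|\delta(v)|$ imposes no constraint, so $b_{\min}$ denotes the least capacity among the other vertices.

The objective $f:2^E\to\mathbb R$ is given by a value oracle. It is monotone, submodular, and normalized by $f(\emptyset)=0$. We write $\rho_e(A)=f(A+e)-f(A)$, and OPT for the largest value of a $b$-matching. For a vector $y$, we write $y(A)=\sum_{e\in A}y_e$.

**Definition 2.1 (Local function [10]).** The function $f$ is *local* if, for $e\notin A$, the gain $\rho_e(A)$ is determined by the edges of $A$ adjacent to $e$.

**Definition 2.2 (Separable function).** The function $f$ is *separable* if $f(M)=\sum_v f_v(M\cap\delta(v))$, where each $f_v$ is normalized, monotone and submodular.

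The concave polynomial objective of [10] is separable. The number of triangles of $G$ that meet $M$ is local but in general not separable. We regard a triangle as a set of three edges.

**Proposition 2.1.** *Every local $f$ can be written as*
$$f(M)=\sum_{v}f_v(M\cap\delta(v))+\sum_{\text{triangles }T}\alpha_T\min(|M\cap T|,\kappa_T),$$
*where each $f_v$ is normalized, monotone and submodular, $\alpha_T\ge0$, and $\kappa_T\in\{1,2\}$. Each term can be evaluated in polynomial time.*

*Proof.* Take the unique expansion $f(M)=\sum_{K\subseteq M}a_K$. Since $\rho_e(A)=\sum_{K\subseteq A}a_{K+e}$, locality forces $a_K=0$ whenever $K$ contains two nonadjacent edges. Pairwise adjacent edges lie in a star or form a triangle. For the indicators $x,y,z$ of the edges of a triangle,
$$\min(x+y+z,1)=x+y+z-xy-yz-zx+xyz,$$
$$\min(x+y+z,2)=x+y+z-xyz.$$
Set $\alpha_T=|a_T|$, with $\kappa_T=1$ if $a_T>0$ and $\kappa_T=2$ otherwise. Subtracting the triangle terms from $f$ leaves a function $g$ whose expansion involves only subsets of stars.

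We claim that $g$ is submodular. Consider its second difference in two edges $e,e'$. If they lie in no common triangle, it equals that of $f$. Otherwise they lie in exactly one triangle $T$, and the second difference of $g$ does not depend on the third edge of $T$. Take that edge to be present if $\kappa_T=1$ and absent if $\kappa_T=2$. The second difference of the triangle term then vanishes, so that of $g$ again equals one of $f$, and is nonpositive.

For $S\subseteq\delta(v)$, let $g_v(S)=g(S)-\sum_{e\in S}g(\{e\})$. These functions are submodular, and
$$g(M)=\sum_{e\in M}g(\{e\})+\sum_vg_v(M\cap\delta(v)).$$
Put $\ell_{v,e}=g_v(\delta(v)-e)-g_v(\delta(v))$. Triangle terms contribute nothing to $\rho_e(E-e)$, so for $e=uv$ we have $\rho_e(E-e)=g(\{e\})-\ell_{u,e}-\ell_{v,e}$. Hence the submodular functions
$$f_v(S)=g_v(S)+\sum_{e\in S}\Big(\ell_{v,e}+\tfrac12\rho_e(E-e)\Big)$$
sum to $g$. The smallest marginal gain of $e$ under $f_v$ is $\frac12\rho_e(E-e)\ge0$, so $f_v$ is monotone. All these formulas use polynomially many values of $f$. ∎

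### 2.2 Complexity and Approximation

Neither locality nor bounded degree suffices by itself to pass $1-1/\mathrm e$, however large $b_{\min}$ is. A single star encodes maximum coverage with a local objective. For bounded degree, recall that the sets in Feige's hard coverage instances [7] come in groups of constant size, and a perfect cover takes one set from each group. Distribute the groups among disjoint stars, between $b$ and $2b$ groups to a star, and give each center a capacity equal to its number of groups. This preserves the gap.

Our reduction uses the following form of Label Cover. It follows from the PCP theorem [1] by applying parallel repetition [16] to the clause–variable game of 3SAT-5 [7].

**Theorem 2.1 ([1, 7, 16]).** *For every $\gamma\in(0,1/2)$ there is an integer $k$ for which the following problem is NP-hard. The input is a simple biregular bipartite graph with sides $L,L'$, with all degrees at most $k$ and the degree in $L'$ at least $1/\gamma$. Each edge $uz$, with $u\in L$, carries a map $\pi_{uz}:[k]\to[k]$, and a labeling $\ell$ satisfies it if $\pi_{uz}(\ell(u))=\ell(z)$. Decide whether some labeling satisfies every edge, or no labeling satisfies more than a $\gamma$ fraction.*

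## 3 Related Work

Table 1 lists guarantees for monotone submodular $b$-matching. The best earlier ratio we know for large capacities comes from continuous greedy followed by contention resolution at the two endpoints of each edge.

| Algorithm | Ratio | Setting |
|---|---|---|
| Local Lazy Greedy [10] | $1/3$ | any capacities |
| Local search [9] | $1/2-\epsilon$ | any capacities |
| Continuous greedy and rounding [2, 3] | $1-1/\mathrm e-o(1)$ | large capacities |
| Dominant Endpoint (here) | $2/\mathrm e-o(1)$, optimal | large capacities, local $f$, bounded degree |
| Dominant Endpoint (here) | $1-1/(2\mathrm e)-o(1)$, optimal | the same, bipartite |

*Table 1: Approximation ratios. The $o(1)$ terms vanish as $b_{\min}\to\infty$.*

The closest related problem is Submodular Welfare with demand queries. It is the separable bipartite case in which one side has no constraints and the other has unit capacities and no value. Dobzinski and Schapira [4] obtained $1-1/\mathrm e$ from the configuration LP, and Feige and Vondrák [8] exceeded that ratio by a small constant; see also the recent preprint [18]. Dobzinski and Vondrák [5] used multi-peak submodular functions to prove that exceeding $1-1/(2\mathrm e)$ is NP-hard for valuations of constant size. Our hardness theorem lowers this bound to $2/\mathrm e$ in general graphs. In bipartite graphs we show that their constant persists for large capacities, where it can be attained.

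We borrow several tools. Proposition 2.1 starts from the Möbius inversion argument for Markov random fields [11]. The rounding analysis uses the rank function of a polymatroid [6] and a differential inequality in the style of [2]. The parallel implementation is dual decomposition [14], analyzed as in [17]. Lemma 5.1 is a version of smooth Label Cover [12, 13], included with a proof. Our hard objective is a multi-peak function in the spirit of [5], built from a product function as in [15].

## 4 Dominant Endpoint Algorithm

### 4.1 Relaxation and Rounding

Decompose $f$ by Proposition 2.1. Our relaxation chooses

- for each vertex $v$, a distribution $\mu_v$ on subsets of $\delta(v)$ of size at most $b(v)$;
- for each triangle $T$ with $\alpha_T>0$, a distribution $\mu_T$ on subsets of $T$.

Any two of these must induce the same distribution on their common edges. In particular, each edge $e$ has a well-defined probability $x_e$. Let $Z_v$ and $Z_T$ be the expected values of the corresponding terms of $f$. We maximize $\sum_vZ_v+\sum_TZ_T$. This is a linear program of size polynomial in $n$ and $2^\Delta$, and its value is at least OPT.

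**Algorithm 1 (Dominant Endpoint).**

1. Solve the relaxation.
2. Each vertex $v$ independently draws $S_v\sim\mu_v$ and an independent uniform rank $r_v\in[0,1]$.
3. Call the endpoint of an edge with higher rank *dominant*. Let $R$ consist of the edges that belong to the set drawn by their dominant endpoint.
4. Each vertex $v$ with more than $b(v)$ edges in $R$ marks a uniformly random set of $|R\cap\delta(v)|-b(v)$ of them.
5. Return the set $M$ of unmarked edges of $R$.

The output is always a $b$-matching.

### 4.2 Approximation Ratio

Define
$$h(t)=1-(1-t)\mathrm e^{t-1},\qquad \eta=\frac{2+\sqrt{b_{\min}}}{1+b_{\min}}.$$
Then $h(0)=1-1/\mathrm e$, $h(1)=1$, and $\int_0^1h=2/\mathrm e$. We will show that a vertex of rank $t$ receives nearly an $h(t)$ fraction of its value in the relaxation.

**Lemma 4.1.** *Let $e=uv$, and condition on any values of $S_u,r_u,S_v,r_v$ for which $e\in R$. Then $e$ is marked with probability at most $\eta$.*

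*Proof.* Suppose that $b=b(v)<|\delta(v)|$, since otherwise $v$ marks nothing. As $G$ is simple, the other edges $e'$ at $v$ enter $R$ independently, with probabilities $r_v\mathbf 1[e'\in S_v]+(1-r_v)x_{e'}$. The number $Y$ that enter has mean and variance at most $b$. So $v$ marks $e$ with probability
$$\mathbb E\,\frac{(Y+1-b)^+}{Y+1}\le\frac{1+\mathbb E(Y-\mathbb EY)^+}{b+1}\le\frac{1+\sqrt b/2}{b+1}\le\frac\eta2 .$$
The same bound holds at $u$. ∎

Marks can be correlated with the rest of a star through common neighbors. To control their effect, the next proof replaces $f_v$ by a Lipschitz lower bound.

**Lemma 4.2.** $\mathbb E[f_v(M\cap\delta(v))\mid r_v=t]\ge(h(t)-\eta)Z_v$.

*Proof.* Order the edges of $\delta(v)$. For $S\subseteq\delta(v)$ and $e\in S$, let $c^S_e$ be the gain of $e$ under $f_v$ with respect to the earlier edges of $S$. Put $c^S_e=0$ for $e\notin S$. Then $c^S(\delta(v))=f_v(S)$, and $c^S(A)\le f_v(A)$ for every $A$. For a nonnegative vector $c$ on $\delta(v)$, let
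$$\hat f(c)=\min_{A\subseteq\delta(v)}\big\{f_v(A)+c(\delta(v)\setminus A)\big\}.$$
This function has three properties, where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum.

(a) It is nondecreasing and $1$-Lipschitz in $\ell_1$, and $\hat f(c)\le f_v(\operatorname{supp}c)$.

(b) If $0\le c\le c^S$, then $\hat f(c)=c(\delta(v))$.

(c) $\hat f(c\vee c')+\hat f(c\wedge c')\le\hat f(c)+\hat f(c')$.

Property (a) is immediate, and (b) follows from $c(A)\le f_v(A)$. For (c), take minimizers $A,A'$ for $c,c'$, and use $A\cup A'$ for $c\vee c'$ and $A\cap A'$ for $c\wedge c'$.

Condition on $r_v=t$. Define a random vector $C$ supported in $R\cap\delta(v)$ as follows. If $v$ is dominant on $e=uv$, put $C_e=c^{S_v}_e$. If $u$ is dominant and $e\notin S_u$, put $C_e=0$. If $u$ is dominant and $e\in S_u$, draw a fresh set $S'$ from $\mu_v$ conditioned on containing $e$, and put $C_e=c^{S'}_e$.

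Both $\mu_u$ and $\mu_v$ give $e$ probability $x_e$. So when $u$ is dominant, $C_e$ is distributed as $c_e^{S'}$ for an unconditioned $S'\sim\mu_v$. Thus $\mathbb E\,C(\delta(v))=Z_v$. Given $S_u,r_u,S_v,r_v$, the value $C_e$ is independent of the marks. Setting the marked coordinates to zero, and using (a) and Lemma 4.1, we obtain
$$\mathbb E f_v(M\cap\delta(v))\ge\mathbb E\hat f(C)-\eta Z_v.\tag{4.1}$$

For $0\le\tau\le1-t$, define $C^\tau$ by drawing $S\sim\mu_v$ and then choosing the coordinates independently. Coordinate $e$ is $c^S_e$ with probability $t$, a fresh copy of $c^{S'}_e$ with $S'\sim\mu_v$ with probability $\tau$, and zero otherwise. Then $C^{1-t}$ is distributed as $C$. The polynomial $\varphi(\tau)=\mathbb E\hat f(C^\tau)$ has $\varphi(0)=tZ_v$ by (b).

Write $c[e\leftarrow s]$ for $c$ with coordinate $e$ replaced by $s$. For an independent $S'\sim\mu_v$,
$$\begin{aligned}
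\varphi'(\tau)&=\sum_e\mathbb E\big[\hat f(C^\tau[e\leftarrow c^{S'}_e])-\hat f(C^\tau[e\leftarrow0])\big]\\
&\ge\sum_e\mathbb E\big[\hat f(C^\tau\vee c^{S'}_e\mathbf 1_e)-\hat f(C^\tau)\big]\\
&\ge\mathbb E\big[\hat f(C^\tau\vee c^{S'})-\hat f(C^\tau)\big]\\
&\ge Z_v-\varphi(\tau).
\end{aligned}$$
The second line uses monotonicity, the third uses (c), and the fourth uses monotonicity and (b). Hence $\mathrm e^\tau(Z_v-\varphi(\tau))$ is nonincreasing, which gives $\varphi(1-t)\ge h(t)Z_v$. Now apply (4.1). ∎

**Lemma 4.3.** *The term of a triangle $T$ has expected value at least $(3/4-3\eta)Z_T$ at $M$.*

*Proof.* Fix the ranks, and consider $R$ first. The highest vertex of $T$ decides two of its edges, so their indicators $x,y$ have the joint distribution prescribed by $\mu_T$. The third indicator $z$ has the prescribed marginal and is independent of $(x,y)$.

If $\kappa_T=1$, the term is $\alpha_T(U\vee z)$ with $U=x\vee y$. If $\kappa_T=2$, it is $\alpha_T[(x\vee y)+(U\vee z)]$ with $U=x\wedge y$. Let $s=\mathbb EU+\mathbb Ez\in[0,2]$. Under $\mu_T$, the mean of $U\vee z$ is at most $\min(1,s)$. Under $R$, it is at least $s-s^2/4\ge\frac34\min(1,s)$. So $R$ obtains at least $\frac34Z_T$.

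Now average over the ranks. By Lemma 4.1, marking loses at most $\eta\,\alpha_T\sum_{e\in T}x_e\le3\eta Z_T$. ∎

**Theorem 4.1.** *For local $f$, Algorithm 1 runs in time polynomial in $n$ and $2^\Delta$, and $\mathbb Ef(M)\ge(2/\mathrm e-3\eta)\,\mathrm{OPT}$. For separable $f$, the ratio is at least $2/\mathrm e-\eta$.*

*Proof.* Integrate Lemma 4.2 over $t$ and sum over the vertices. Add Lemma 4.3 for the triangles, noting that $3/4>2/\mathrm e$. A separable function has no triangle terms. ∎

The separable bound exceeds $1-1/\mathrm e$ once $b_{\min}\ge128$.

**Corollary 4.1.** *For local $f$ on a bipartite graph, the ratio $1-1/(2\mathrm e)-\eta$ is attained in the same time.*

*Proof.* There are no triangles. Use a fair coin to give rank $1$ to one side and rank $0$ to the other. The proofs of Lemmas 4.1 and 4.2 apply unchanged, and $(h(0)+h(1))/2=1-1/(2\mathrm e)$. ∎

### 4.3 Parallel Implementation

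Steps 2–5 need two rounds of communication between neighbors. For separable $f$, Step 1 can also be performed locally. A *star query* at $v$ specifies edge prices of either sign. It returns a set $S\subseteq\delta(v)$ with $|S|\le b(v)$ that maximizes $f_v(S)$ minus the price of $S$. For constant $\Delta$, a query takes constant time.

**Theorem 4.2.** *For separable $f$, a solution of the relaxation with value at least $(1-\epsilon)\mathrm{OPT}$ can be found in $N=\lceil4\Delta^2/\epsilon^2\rceil$ rounds. In each round, every vertex makes one star query and sends one bit to each neighbor.*

*Proof.* Orient each edge $e=(u,v)$ arbitrarily. Let $w_e=f(\{e\})$, which both endpoints know, and let $\lambda^1_e=0$. In round $i$, the price of $e$ is $\lambda_e^i$ at $u$ and $-\lambda_e^i$ at $v$. Let the answers be $S_v^i$, and put $y_e^i=\mathbf 1[e\in S_u^i]-\mathbf 1[e\in S_v^i]$. Let $\lambda_e^{i+1}$ be the point of $[-w_e,w_e]$ nearest to $\lambda_e^i+w_ey_e^i/\sqrt N$.

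Compare the answers with the stars of an optimal $b$-matching, on which the prices cancel. This gives
$$\sum_vf_v(S^i_v)\ge\mathrm{OPT}+\sum_e\lambda^i_ey^i_e .$$
For $\lambda=\pm w_e$, we have
$$(\lambda^{i+1}_e-\lambda)^2\le(\lambda^i_e-\lambda)^2+\frac{2w_e}{\sqrt N}\,y_e^i(\lambda^i_e-\lambda)+\frac{w_e^2}{N}.$$
Summing over $i$ and choosing the better sign gives $\sum_i\lambda^i_ey^i_e\ge w_e|\sum_iy^i_e|-w_e\sqrt N$.

The endpoint that requested $e$ more often now deletes it from $|\sum_iy^i_e|$ of its answers, losing at most $w_e$ each time. The uniform distributions on the resulting answers are consistent, and their total value is at least $\mathrm{OPT}-w(E)/\sqrt N$. Finally, $E$ can be partitioned into at most $2\Delta$ matchings, and $f$ is additive on each. So $w(E)\le2\Delta\cdot\mathrm{OPT}$. ∎

Thus, when star queries are available, the separable guarantees hold up to $\epsilon$ in polynomial time for every degree.

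## 5 Hardness of Approximation

In the hard instances, each vertex has a family of preferred sets of edges, which we call *peaks*, one for each label. If the Label Cover instance is satisfiable, all vertices can receive peaks simultaneously. Otherwise, almost every edge helps at most one endpoint toward a peak. A counting argument then shows that the best way to share the edges is essentially to rank the vertices, as Algorithm 1 does.

### 5.1 The Labeling Problem

Consider a loopless $d$-regular multigraph $H$ on a vertex set $W$. Each edge $c=uv$ has maps $\pi_{c,u},\pi_{c,v}:[q]\to[q]$, and labels $a,a'$ at $u,v$ *satisfy* $c$ if $\pi_{c,u}(a)=\pi_{c,v}(a')$.

**Lemma 5.1.** *Let $\gamma,k$ be as in Theorem 2.1, and fix an integer $J\ge1$. It is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $2\gamma$ fraction of the edges. This holds with $d,q$ bounded in terms of $k,J$, and with the following properties.*

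1. *Every map is at most $k$-to-one.*
2. *For every vertex $u$ and labels $a\ne a'$, at most $d/J$ edges $c$ at $u$ have $\pi_{c,u}(a)=\pi_{c,u}(a')$.*
3. *If $\sigma:W\to[0,1]$ has mean $s$, the mean of $\sigma_u\sigma_v$ over the edges $uv$ is at least $s^2-\gamma$.*

*The same holds with property 3 replaced by the requirement that $H$ be bipartite.*

*Proof.* Start from Theorem 2.1, and let $d'\ge1/\gamma$ be the degree in $L'$. Define $H_0$ on $L$ by adding, for every $z\in L'$ and every pair of distinct neighbors $u,v$ of $z$, an edge with maps $\pi_{uz},\pi_{vz}$.

Let $H$ be the $J$-th Cartesian power of $H_0$, with vertices $L^J$ and labels $[k]^J$. An edge in direction $j$ follows an edge of $H_0$ in coordinate $j$ and fixes the other coordinates. Its maps apply those of $H_0$ to coordinate $j$ of the label, and the identity elsewhere.

Property 1 is immediate. Two labels that differ in coordinate $j$ can be identified only by edges in direction $j$, which gives property 2. The edges of $H$ split into cliques of size $d'$, and every vertex lies in equally many of them. If $\sigma$ has mean $s'$ on a clique, then $\sigma_u\sigma_v$ has mean at least $s'^2-1/d'$ on its edges. Jensen's inequality gives property 3.

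A satisfying labeling of the original instance extends coordinatewise to $H$. Conversely, $H$ is an edge-disjoint union of copies of $H_0$. So a labeling satisfying a fraction $s$ of $H$ yields one satisfying at least that fraction of $H_0$. Label each $z\in L'$ by projecting the label of a random neighbor. In expectation this satisfies at least a fraction $(1-1/d')s\ge s/2$ of the original edges.

For the bipartite version, take the bipartite double cover of $H$. In the last argument, label $L$ from one side of the cover and project to $L'$ from the other. ∎

### 5.2 The Graph and the Objective Function

Fix a small $\theta>0$, and choose the constants in the following order. Set $\gamma=\theta^3/16$ and obtain $k$. Set $J=\lceil k^2/\theta^3\rceil$ and obtain $d,q$. Finally choose any prime $D\ge\max(dq,\,4q^4/\theta^2)$, so that $q^2/\sqrt D\le\theta/2$.

To build $G$, replace each $u\in W$ by a *cloud* $\{u\}\times\mathbb F_D^2$. For every edge $c=uv$ of $H$ and every $i\in[q]$, choose $\xi_{c,i}\in\mathbb F_D$, using distinct values for pairs $(c,i)$ with the same endpoints. The *bundle* $B_{c,i}$ joins $(u,x)$ to $(v,y)$ whenever
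$$x_2+y_2=x_1y_1+\xi_{c,i}.$$
The union $G$ of the bundles is simple and $dqD$-regular. Every vertex gets capacity $b=dD$. Note that $n=|W|D^2$ and $|E(H)|D^3=bn/2$.

Each bundle is $D$-regular. Two distinct vertices $x,x'$ of a cloud have one common neighbor in it if $x_1\ne x_1'$, and none otherwise. Its biadjacency matrix therefore satisfies $BB^{\mathsf T}=DI+\mathbf 1\mathbf 1^{\mathsf T}-K$, where $K$ is block diagonal with all-ones blocks. Since $K$ is positive semidefinite, the second singular value is at most $\sqrt D$. Hence, between subsets of densities $\sigma,\sigma'$ in its two clouds, a bundle has at most
$$D^3\big(\sigma\sigma'+D^{-1/2}\big)\tag{5.1}$$
edges.

For a vertex $w$ in the cloud of $u$ and a label $a$, the *peak* $A_{w,a}$ consists of the edges at $w$ in the bundles $B_{c,\pi_{c,u}(a)}$, over all $c$ at $u$. Each peak has $b$ edges. By Lemma 5.1, an edge lies in at most $k$ peaks of $w$, and two peaks of $w$ share at most $b/J$ edges.

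Let $\psi(t)=0$ for $t\le0$, and let $\psi(t)=-\ln(1-t)-t=\sum_{j\ge2}t^j/j$ for $0\le t<1$. For $y\in[0,1/b]^{\delta(w)}$, define
$$Q(y)=\tfrac12\sum_{a<a'}y(A_{w,a}\cap A_{w,a'})^2,$$
$$\Phi(y)=(1+\theta)\,y(\delta(w))+\sum_a\psi\big(y(A_{w,a})-\theta\big)-Q(y).$$
The objective $f$ is the sum of the vertex functions
$$f_w(S)=1-\exp\big(-\Phi(\mathbf 1_S/b)\big).$$
If the peaks partitioned $\delta(w)$ and $\theta$ were zero, this would be $1-\prod_a(1-|S\cap A_{w,a}|/b)$. The correction $Q$ preserves submodularity where peaks overlap.

**Lemma 5.2.** *The function $f_w$ is normalized, monotone and submodular, and every peak has value at least $1-\theta$.*

*Proof.* Clearly $f_w(\emptyset)=0$. Write $\psi'_a=\psi'(y(A_{w,a})-\theta)\ge0$. Since $\partial_eQ\le k^2/J\le\theta$,
$$\partial_e\Phi\ge1+\sum_{a:\,e\in A_{w,a}}\psi'_a.$$
This proves monotonicity.

The function $\psi'$ is continuous, and $\psi''\le(1+\psi')^2$ away from $0$. Let $I$ be the set of labels whose peaks contain both $e$ and $e'$. At all but finitely many points of any line in direction $e'$,
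$$\partial_{e'}\partial_e\Phi\le\sum_{a\in I}(1+\psi'_a)^2-\binom{|I|}2\le\Big(1+\sum_{a\in I}\psi'_a\Big)^2\le\partial_e\Phi\;\partial_{e'}\Phi .$$
The middle step uses $|I|-\binom{|I|}2\le1$. So the continuous function $\partial_e(1-\mathrm e^{-\Phi})=\mathrm e^{-\Phi}\partial_e\Phi$ is nonincreasing in $y_{e'}$, which proves submodularity.

Finally, $Q(y)\le\theta\,y(\delta(w))$. At a peak, therefore, $\Phi\ge1+\psi(1-\theta)\ge\ln(1/\theta)$. ∎

### 5.3 The Approximation Gap

**Theorem 5.1.** *For every $\epsilon>0$ and $b_0$, it is NP-hard to distinguish*
$$\mathrm{OPT}\ge(1-\epsilon)n\qquad\text{from}\qquad\mathrm{OPT}\le(2/\mathrm e+\epsilon)n.$$
*This holds for simple regular graphs of constant degree, a common capacity $b\ge b_0$, and separable objectives whose vertex functions are given by tables of constant size.*

*Proof.* Use the construction above with $\theta=\min(\epsilon,1)/3$ and $D\ge b_0$.

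Suppose that a labeling satisfies all of $H$. For each $c$, take the bundle indexed by the common projection of its two labels. Every vertex receives exactly one peak, so $\mathrm{OPT}\ge(1-\theta)n$ by Lemma 5.2.

Now suppose that no labeling satisfies more than a $2\gamma$ fraction, and let $M$ be any $b$-matching. Put $p_{w,a}=|M\cap A_{w,a}|/b$, and call the peak *heavy* if $p_{w,a}>\theta$. Let $p_w$ be the largest $p_{w,a}$ among the heavy peaks of $w$, or $0$ if there are none. Let $bP_w$ be the number of edges of $M$ in the union of these heavy peaks. Then $p_w\le P_w\le1$. The quantity
$$t_w=(p_w+P_w)/2$$
will play the role of the rank of $w$.

*Step 1: The value at one vertex.* Since $\sum_ap_{w,a}\le k$, there are at most $k/\theta$ heavy peaks at $w$. Inclusion–exclusion gives
$$\sum_{a\text{ heavy}}p_{w,a}\le P_w+(k/\theta)^2/J\le P_w+\theta .$$
So there are in fact at most $2/\theta$ heavy peaks, and $\sum_{a\text{ heavy}}(p_{w,a}-\theta)\le P_w$. As $p_w\le t_w$ and $p_wP_w\le t_w^2$, for every $j\ge2$ we have
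$$\sum_{a\text{ heavy}}(p_{w,a}-\theta)^j\le p_w^{j-1}P_w\le t_w^j .$$
If $t_w<1$, the power series of $\psi$ now yields $\Phi\le1+\theta+\psi(t_w)$ at $\mathbf 1_{M\cap\delta(w)}/b$. Since $\mathrm e^{-1-\psi(t)}=1-h(t)$,
$$f_w(M\cap\delta(w))\le h(t_w)+\theta.\tag{5.2}$$
If $t_w=1$, this inequality is trivial.

*Step 2: Few edges help both endpoints.* Call an edge of $G$ *agreed* if it lies in a heavy peak at each endpoint. Let $\sigma_{u,a}$ be the fraction of the cloud of $u$ whose peak $a$ is heavy. By Step 1, $\sum_a\sigma_{u,a}\le2/\theta$. We can therefore label the vertices of $H$ independently, giving $u$ the label $a$ with probability at least $\theta\sigma_{u,a}/2$. Comparing the expected satisfied fraction with $2\gamma$ gives
$$\frac1{|E(H)|}\sum_{c=uv}\ \sum_{(a,a')\text{ satisfying }c}\sigma_{u,a}\sigma_{v,a'}\le\frac{8\gamma}{\theta^2}=\frac\theta2 .$$
The two labels witnessing an agreed edge in $B_{c,i}$ satisfy $c$ and determine $i$. Apply (5.1) to each $c$ and each of its at most $q^2$ satisfying pairs. The number of agreed edges is at most
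$$\frac{bn}2\Big(\frac\theta2+\frac{q^2}{\sqrt D}\Big)\le\frac{\theta bn}2.\tag{5.3}$$

*Step 3: Few vertices have large $t_w$.* We claim that every set $U$ of $sn$ vertices of $G$ satisfies
$$\sum_{w\in U}t_w\le n\Big(s-\frac{s^2}2+\theta\Big).\tag{5.4}$$
For each $w\in U$ with a heavy peak, choose a label $a_w$ attaining $p_w$. There are $b\sum_{w\in U}p_w$ pairs $(w,e)$ with $e=ww'\in M\cap A_{w,a_w}$. We count them in three cases.

i) *The vertex $w'$ lies outside $U$.* Let $\sigma_u$ be the density of $U$ in the cloud of $u$. Fix an edge $c$ of $H$ and an ordering $(u,v)$ of its ends. Split the relevant vertices $w$ in the cloud of $u$ according to $\pi_{c,u}(a_w)$, and apply (5.1) to each part. This gives at most $D^3(\sigma_u(1-\sigma_v)+q/\sqrt D)$ pairs. By property 3, the total over all $c$ and both orderings is at most
$$bn(s-s^2+\gamma+\theta/2)\le bn(s-s^2+\theta).$$

ii) *The vertex $w'$ lies in $U$, and $e$ lies in no heavy peak of $w'$.* The capacities of the vertices $w'$ allow at most $b\sum_{w'\in U}(1-P_{w'})$ such pairs.

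iii) *In every other case $e$ is agreed.* By (5.3), there are at most $\theta bn$ such pairs.

Adding the three counts gives $\sum_{w\in U}(p_w+P_w)\le n(2s-s^2+2\theta)$, which is (5.4).

*Step 4: Averaging.* For $\tau\in[0,1]$, apply (5.4) to $U=\{w:t_w>\tau\}$. We get
$$\frac1n\sum_w(t_w-\tau)^+\le s(1-\tau)-\frac{s^2}2+\theta\le\frac{(1-\tau)^2}2+\theta=\int_0^1(t-\tau)^+\,dt+\theta .$$
Since $h'(t)=t\mathrm e^{t-1}$, we have $h''\ge0$, $\int_0^1h''=1$, and
$$h(t)=h(0)+\int_0^1(t-\tau)^+h''(\tau)\,d\tau.$$
Integrating the previous inequality against $h''$ therefore gives
$$\frac1n\sum_wh(t_w)\le\int_0^1h(t)\,dt+\theta=\frac2{\mathrm e}+\theta .$$
With (5.2), this shows that $f(M)\le(2/\mathrm e+2\theta)n$.

It remains to make the tables rational. The degree is constant, so only finitely many functions $f_w$ can occur. Normalized monotone submodular functions form a rational polyhedral cone, in which rational points are dense. We may thus replace each $f_w$ by a fixed rational function in this cone that differs from it by at most $\theta$ everywhere. This changes each of the two bounds by at most $\theta n$. ∎

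**Corollary 5.1.** *Theorem 5.1 holds for bipartite graphs with $1-1/(2\mathrm e)$ in place of $2/\mathrm e$.*

*Proof.* Start from the bipartite version of Lemma 5.1, so that $G$ is bipartite. The satisfiable case and Steps 1 and 2 did not use property 3. By (5.3),
$$b\sum_wt_w\le b\sum_wP_w\le|M|+\theta bn/2\le(1+\theta)bn/2 .$$
Convexity gives $h(t)\le1-1/\mathrm e+t/\mathrm e$. Hence (5.2) yields $f(M)\le(1-1/(2\mathrm e)+2\theta)n$. The tables are made rational as before. ∎

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio attainable in randomized polynomial time for local objectives on graphs of bounded degree therefore tends to $2/\mathrm e$ as $b_{\min}\to\infty$. On bipartite graphs it tends to $1-1/(2\mathrm e)$.
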